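\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{When Tail Mass Picks the Winner:\\ Exact Conditions and Sharp Rates for Top-1 Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme value corrections to InfoNCE rest on tail mass proportionality: among many independent utilities, each wins with probability proportional to its mass above a high threshold. Earlier work proves this under sufficient conditions. We give conditions that are necessary and sufficient, and that involve no densities, affine normalization or limit law. When no candidate dominates, we show that tail masses predict the winners of all large sub-batches as soon as \emph{any} fixed weights do. If the best weights have error $\epsilon$, tail masses have error $O(\epsilon^{1/3})$ in total variation and $O(1/\sqrt{\log(1/\epsilon)})$ in the uniform relative sense, up to terms that vanish with the largest winning probability. Both rates are optimal, and the constants do not depend on the number of candidates. As a consequence, we characterize the additive noise laws, unbounded above, that admit an asymptotically correct link function. Whenever such a link exists, softmax is one. For Gaussian noise none exists.
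\end{abstract}

\section{Introduction}

Contrastive objectives such as InfoNCE \citep{oord} train an encoder to identify one positive example in a large batch. Each candidate receives a weight, and the normalized weights serve as winning probabilities. In discrete choice theory this is a Luce rule \citep{luce}. For additive i.i.d.\ noise and at least three candidates, it is exact only when the noise is Gumbel \citep{yellott}. More generally, it is exact for independent utilities whose distribution functions are powers of one another, a structure studied by \citet{fosgerau} and connected to preference learning by \citet{nagpal}.

Large batches make weaker assumptions possible, because only upper tails should matter. This idea goes back to the asymptotic derivations of logit models by \citet{leonardi} and \citet{jaibi}. \citet{dr24} obtain a Luce rule with uniformly small relative error when all tails are asymptotically multiples of one function, and \citet{dr25} study weak limits for the winner in triangular arrays. \citet{zhang} compute the limiting shares of finitely many Gaussian groups with unequal variances. Our starting point is the tail mass proportionality theorem of \citet[Theorem~2.4]{erol}, which underlies their \textsc{WEINCE} loss. It takes the weights to be tail probabilities at a high threshold. It assumes rare exceedances, a common limiting overshoot shape, convergence of densities, and an integrable envelope.

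These results leave open what happens when a general pool violates the assumptions. Tail masses might remain accurate. They might also fail while some other choice of weights succeeds, in which case a different correction of InfoNCE would be called for. We rule out the second possibility and determine when the first occurs.

We make three contributions. First, we give necessary and sufficient conditions for tail mass proportionality (Theorem~\ref{thm:main}). The sufficient half alone contains the local limit theorem of \citet{dr24} and the theorem of \citet{erol}, once the latter is corrected in one boundary case. Second, we prove finite-sample bounds, with optimal rates, that compare tail masses with the best possible weights and assume nothing about tail shape (Theorem~\ref{thm:stab}). Third, we use these bounds to determine when an additive utility model has a correct link function (Theorem~\ref{thm:link}). The answer cuts across the Gumbel domain of attraction.

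\section{Revisiting Tail Mass Proportionality via Sub-Batches}

\subsection{Weights as Approximations of the Winner Law}

A \emph{pool} consists of independent utilities $X_1,\dots,X_n$ with continuous CDFs $F_i$ and tails $\bar F_i=1-F_i$. For a nonempty sub-batch $S\subset[n]$, let $I_S$ be the almost surely unique index of the largest utility in $S$. Write
\[
p_i^S=\P(I_S=i),\qquad p_i=p_i^{[n]},\qquad \eta=\max_i p_i .
\]
For a vector $\pi$, put $\pi(S)=\sum_{i\in S}\pi_i$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

\begin{definition}[Errors of a weight vector]
For $c\in(0,1]$, let $\cS_c=\{S:p(S)\ge c\}$ be the family of sub-batches that contain the overall winner with probability at least $c$. For a probability vector $\pi$, set
\[
D_c(\pi)=\max_{S\in\cS_c}\sum_{i\in S}\Big|p_i^S-\frac{\pi_i}{\pi(S)}\Big|,
\qquad
R_c(\pi)=\max_{S\in\cS_c}\max_{i\in S}\frac{|p_i^S-\pi_i/\pi(S)|}{\pi_i/\pi(S)} .
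\]
The best achievable errors are $D_c^*=\inf_\pi D_c(\pi)$ and $R_c^*=\inf_\pi R_c(\pi)$.
\end{definition}

Thus $D_c$ is twice a total variation distance, and $R_c$ is a uniform relative error. When $c=1$ only the full pool matters, since $I_S=I_{[n]}$ almost surely for $S\in\cS_1$.

\paragraph{Tail weights.}
Let $V(x)=-\sum_i\log F_i(x)$. For a threshold $b$ with $0<V(b)<\infty$, define
\[
w_i(b)=\frac{-\log F_i(b)}{V(b)},\qquad
\bar w_i(b)=\frac{\bar F_i(b)}{\sum_j\bar F_j(b)} .
\]
In this notation, the conclusion of \citet{erol} is $R_1(\bar w(b_n))\to0$. When exceedances are rare, $\bar w_i=w_i\,(1+O(\max_j\bar F_j(b)))$, so the two vectors are interchangeable. This is the case whenever $\eta$ is small and $V(b)$ is bounded, because $\max_j\bar F_j(b)\le\eta e^{V(b)}$ by \eqref{eq:full} below. We work with $w$, which also handles pools with dominant candidates. Our question is the following.
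\begin{quote}
\emph{For which pools do tail weights predict the winner, and can other weights succeed where tail weights fail?}
\end{quote}

\subsection{An Exact Criterion}

For $t>0$, choose $x(t)$ with $V(x(t))=t$ and put
\[
A_i(t)=-\log F_i(x(t)),\qquad A_i(0)=0 .
\]
This change of variable is taken from \citet{dr24}. The value $A_i(t)$ does not depend on the choice of $x(t)$, because all summands of $V$ are nonincreasing. Note that $A_i(t)/t=w_i(x(t))$.

Now consider any sequence of pools, with its index suppressed. Call a sequence of thresholds $b$ \emph{admissible} if $V(b)$ stays in a compact subset of $(0,\infty)$. Fix one such sequence and let $w=w(b)$. We use three conditions.
\begin{itemize}
\item[(P)] \textbf{Proportional tails.} For every $t>0$, $\ \max_i|A_i(t)-tw_i|/w_i\to0$.
\item[(P$'$)] \textbf{Proportional tails on average.} For every $t>0$, $\ \sum_i|A_i(t)-tw_i|\to0$.
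\item[(U$_c$)] \textbf{Negligible wins at low levels.} With the $\limsup$ taken along the sequence of pools,
\[
\lim_{T\to\infty}\limsup\ \max_{S\in\cS_c}\max_{i\in S}\frac{\P(I_S=i,\ V(X_i)>T)}{w_i}=0 .
\]
\end{itemize}

\begin{theorem}[Characterization of tail mass proportionality]\label{thm:main}
Fix $c\in(0,1]$.
\begin{enumerate}
\item[(a)] Conditions \textup{(P)} and \textup{(U$_c$)} imply $R_c(w)\to0$. Condition \textup{(P$'$)} implies $D_c(w)\to0$.
\item[(b)] If $R_c(w(b'))\to0$ for every admissible $b'$, then \textup{(P)} and \textup{(U$_c$)} hold. If $D_c(w(b'))\to0$ for every admissible $b'$, then \textup{(P$'$)} holds.
\item[(c)] If $c<1$ and $\eta\to0$, then
\begin{align*}
R_c^*\to0&\iff R_c(w)\to0\iff\textup{(P) and (U$_c$)},\\
D_c^*\to0&\iff D_c(w)\to0\iff\textup{(P$'$)}.
\end{align*}
\end{enumerate}
\end{theorem}

Part (c) is the main point. Suppose that some weights, chosen with full knowledge of the pool, stay accurate whenever we delete candidates holding at most one percent of the winning probability. Then the tails are asymptotically proportional, and those weights are asymptotically the tail weights. Since (P$'$) does not involve $c$, accuracy in total variation then extends to every $c>0$. The restriction $c<1$ cannot be removed, as $R_1^*=D_1^*=0$ for every pool. The proof is in Appendix~\ref{app:main}.

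\subsection{Sharp Finite-Sample Bounds}

Part (c) follows from inequalities that hold for each individual pool.

\begin{theorem}[Tail weights against the best weights]\label{thm:stab}
Fix $c\in(0,1)$ and $K\ge1$. There are constants $C,\delta_0>0$, depending only on $c$ and $K$, such that for every pool and every $b$ with $1/K\le V(b)\le K$,
\begin{align}
D_c(w(b))&\le C\big((D_c^*)^{1/3}+\eta^{1/4}\big),\label{eq:tv}\\
R_c(w(b))&\le C\Big(\log\frac1{R_c^*+\eta}\Big)^{-1/2}\qquad\text{if }R_c^*+\eta\le\delta_0 .\label{eq:rel}
\end{align}
Both rates are optimal. For every sufficiently small $\epsilon>0$, there are pools with arbitrarily small $\eta$ and a threshold with $V(b)=1$ such that $D_c^*\le\epsilon$ and $D_c(w(b))\ge\epsilon^{1/3}/C$. There are also such pools with $R_c^*\le\epsilon$ and $R_c(w(b))\ge(\log(1/\epsilon))^{-1/2}/C$.
\end{theorem}

The two rates have different sources. An error in total variation involves a group of candidates large enough to influence the maximum, and convexity detects that influence. A relative error can be carried by one candidate. Sub-batches then reveal essentially only a Laplace transform of that candidate's tail, and inverting this transform is unstable. The proof is in Appendix~\ref{app:stab}.

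\subsection{Earlier Sufficient Conditions as Special Cases}

Assumption~B.1 of \citet{erol} concerns constants $a_n>0$ and $b_n$, an interval $(l,r)$, and positive functions $\bar\nu,v$ on that interval. It has four parts.
\begin{itemize}
\item[(A1)] $\max_i\bar F_i(b_n)\to0$, and $\Lambda_n=\sum_i\bar F_i(b_n)$ stays away from $0$ and $\infty$.
\item[(A2)] Uniformly in $i$ and locally uniformly on $(l,r)$, the tails satisfy $\bar F_i(b_n+a_nx)/\bar F_i(b_n)\to\bar\nu(x)$ and the densities satisfy $a_nf_i(b_n+a_nx)/\bar F_i(b_n)\to v(x)$.
\item[(A3)] $\bar\nu(x)=\int_x^rv$, and $\bar\nu(x)\to\infty$ as $x\downarrow l$.
\item[(A4)] For large $n$, all the functions $a_nf_i(b_n+a_nx)\prod_{j\ne i}F_j(b_n+a_nx)/\bar F_i(b_n)$ are bounded on $(l,r)$ by one integrable function $\Phi$.
\end{itemize}

\begin{proposition}\label{prop:old}
\begin{enumerate}
\item[(a)] \textup{(A1)}, \textup{(A3)} and the tail half of \textup{(A2)} imply \textup{(P)}. If also $l=-\infty$ and \textup{(A4)} holds, then \textup{(U$_1$)} holds.
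\item[(b)] With $l>-\infty$, there is a sequence of utilities that satisfies \textup{(A1)--(A4)} and has $\limsup_n p_n/\bar w_n(b_n)=\infty$.
\item[(c)] The hypotheses of \citet[Theorem~1]{dr24} imply \textup{(P)} and \textup{(U$_1$)}, and their weights equal $w_i(1+o(1))$ uniformly in $i$.
\end{enumerate}
\end{proposition}

By (b), the relative error claim of \citet{erol} needs a further hypothesis when $l$ is finite, because (A4) does not control wins below $b_n+a_nl$. Appendix~\ref{app:main} shows that under (P) the missing hypothesis is exactly (U$_1$). Their conclusion in total variation is unaffected, and it needs neither densities nor an envelope. The proposition is proved in Appendix~\ref{app:old}.

\section{Fixed Links: Softmax or None}

Tail weights depend on the whole batch through the threshold. A \emph{link function} instead assigns each candidate a weight based on its own score. After a monotone change of coordinate, each of the three canonical models of \citet{erol} has the form
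\begin{equation}\label{eq:add}
X_i=s_i+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d.\ with CDF }F .
\end{equation}
We let the scores range over a fixed compact interval, which we rescale to $[0,1]$. The link may be tuned to the batch size, and we require it to remain valid when that size varies by a factor of two.

\begin{theorem}[Existence of a correct link]\label{thm:link}
In model \eqref{eq:add}, let $F$ be continuous with $F(x)<1$ for all $x$. The following are equivalent. The limits in \textup{(a)} and \textup{(b)} are as $n\to\infty$, uniformly over batch sizes $n\le N\le2n$ and scores $s\in[0,1]^N$.
\begin{enumerate}
\item[(a)] There are functions $\phi_n:[0,1]\to(0,\infty)$ with $\sum_i\big|p_i-\phi_n(s_i)/\sum_j\phi_n(s_j)\big|\to0$.
\item[(b)] There are numbers $\beta_n\ge0$ with $p_i=(1+o(1))\,e^{\beta_ns_i}/\sum_je^{\beta_ns_j}$, uniformly in $i$.
\item[(c)] $\bar F(x+h)\bar F(x-h)/\bar F(x)^2\to1$ as $x\to\infty$, uniformly for $0\le h\le1/2$.
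\end{enumerate}
In \textup{(b)} one may take $\beta_n=\log\big(\bar F(y_n-1)/\bar F(y_n)\big)$, where $F(y_n)^n=1/e$.
\end{theorem}

\paragraph{Relation to tail geometry.}
In the Fr\'echet and Weibull models, the transformed noise satisfies $\bar F(x+h)/\bar F(x)\to e^{-\alpha h}$ locally uniformly for some $\alpha>0$, so (c) holds. The Gumbel domain splits. The tails $\bar F(x)=e^{-x^\alpha}$ belong to it for every $\alpha>0$, but they satisfy (c) only for $\alpha<2$. For standard Gaussian noise the ratio in (c) tends to $e^{-h^2}$, so no sequence of links is uniformly correct, even in total variation. This is consistent with the softmax limit of \citet[Theorem~B.2]{erol}, which requires $s_i=O(a_n)$ and hence, for Gaussian noise, scores that shrink to zero. Tail weights remain correct for Gaussian noise on the whole score interval (Remark~\ref{rem:gauss}). The proofs are in Appendix~\ref{app:link}.

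\section{Conclusion}

We characterized tail mass proportionality for independent utilities. Without a dominant candidate, it holds on large sub-batches whenever any Luce rule does, and we found the optimal rates for this implication. In additive models, the existence of a correct link is decided by second differences of the logarithmic tail. We do not claim that the power of $\eta$ in \eqref{eq:tv} is optimal, and we do not treat dependent utilities.

\section*{Impact Statement}
This paper is theoretical and uses no data. Its results describe when a family of likelihoods is well specified. They give no guarantee about the quality or fairness of representations trained with those likelihoods.

\appendix

\section{Proof of the Characterization Theorem}\label{app:main}

\subsection{Utilities as Arrival Times}

Write $A=(A_1,\dots,A_n)$ and $A_S=\sum_{i\in S}A_i$. The functions $A_i$ are nondecreasing and sum to $t$. Hence every $A_S$ is Lipschitz, with slope in $[0,1]$.

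Let $T_i=V(X_i)\in[0,\infty]$. For $t>0$, the set $\{x:V(x)\le t\}$ is a closed half-line, and $V=t$ at its endpoint. Therefore $\P(T_i>t)=e^{-A_i(t)}$, and $T_i$ has no finite atom. On $\{T_i<\infty\}$, up to a null set, candidate $i$ wins in $S$ exactly when $T_j>T_i$ for all other $j\in S$. So for $i\in S$ and $T<\infty$,
\begin{equation}\label{eq:race}
\P(I_S=i,\ T_i\le T)=\int_0^Te^{-A_S(t)}\,dA_i(t).
\end{equation}
These probabilities sum over $i\in S$ to $1-e^{-A_S(T)}$. For $S=[n]$ this sum tends to $1$ as $T\to\infty$, which gives
\begin{equation}\label{eq:full}
p_i=\int_0^\infty e^{-t}\,dA_i(t),\qquad A_i(t)\le p_ie^t\le\eta e^t .
\end{equation}
After an integration by parts, the identity in \eqref{eq:full} is the basic formula of \citet{dr24}.

The next lemma replaces density assumptions by an integration by parts.

\begin{lemma}[Truncated comparison]\label{lem:trunc}
Let $e_i(t)=A_i(t)-tw_i$, $d_T=\sup_{t\le T}\sum_i|e_i(t)|$ and $r_T=\sup_{t\le T}\max_i|e_i(t)|/w_i$. For $w(S)>0$ and $i\in S$, put
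\[
\Delta_i=\P(I_S=i,\ T_i\le T)-\frac{w_i}{w(S)}\big(1-e^{-w(S)T}\big).
\]
Then $\sum_{i\in S}|\Delta_i|\le(1+T)d_T$. If $r_T<\infty$, then also $|\Delta_i|\le(1+T)r_Tw_i$.
\end{lemma}

\begin{proof}
Let $H=e^{-A_S}$. By \eqref{eq:race},
\[
\Delta_i=\int_0^TH\,de_i+w_i\int_0^T\big(H(t)-e^{-w(S)t}\big)\,dt .
\]
The first term equals $\int e_i\,d\rho$, where $\rho=H(T)\delta_T-dH$ is a probability measure on $[0,T]$ that does not depend on $i$. The second term is at most $w_iTd_T$ in absolute value. Since $d_T\le r_T$, both bounds follow.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\step{Step 1: Uniformity in $t$.}
For $t\in[u,u+h]$, monotonicity gives $e_i(u)-hw_i\le e_i(t)\le e_i(u+h)+hw_i$. Using a fine grid, we see that for each fixed $T$, (P$'$) implies $d_T\to0$ and (P) implies $r_T\to0$. Also, (P) implies (P$'$).

\step{Step 2: Total variation.}
Assume (P$'$). The $\ell^1$ distance between probability vectors is twice the sum of the positive parts of their difference. So Lemma~\ref{lem:trunc} yields
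\[
\sum_{i\in S}\Big|p_i^S-\frac{w_i}{w(S)}\Big|\le2(1+T)d_T+2e^{-w(S)T}.
\]
Taking $S=[n]$ and $T$ arbitrarily large gives $\|p-w\|_1\to0$. Hence eventually $w(S)\ge c/2$ for all $S\in\cS_c$, and the same bound gives $D_c(w)\to0$.

\step{Step 3: Relative error.}
Assume (P) and fix $T$. For $i\in S\in\cS_c$ with $w_i>0$, Lemma~\ref{lem:trunc} gives
\[
\frac{p_i^S}{w_i/w(S)}-1=w(S)\,\frac{\P(I_S=i,\ T_i>T)}{w_i}-e^{-w(S)T}+o(1)
\]
uniformly, and $c/2\le w(S)\le1$. If $w_i=0$ and $r_T<\infty$, then $p_i^S=\P(I_S=i,\ T_i>T)$. Such an index contributes the same value, $0$ or $\infty$, to $R_c(w)$ and to (U$_c$). Letting $T\to\infty$, we conclude that \emph{under \textup{(P)}, $R_c(w)\to0$ if and only if \textup{(U$_c$)} holds}. Together with Step 2, this proves (a).

\step{Step 4: The converses.}
For (b), apply the hypothesis to $S=[n]$ with the thresholds $b$ and $x(t)$. Both $w$ and $A(t)/t$ then approximate $p$, in relative error or in $\ell^1$. This gives (P) or (P$'$), respectively. In the first case Step 3 supplies (U$_c$).

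For (c), suppose $R_c^*\to0$. Theorem~\ref{thm:stab}, whose proof does not use Theorem~\ref{thm:main}, gives $R_c(w(b'))\to0$ for every admissible $b'$. Part (b) gives (P) and (U$_c$). These imply $R_c(w)\to0$ by (a), and $R_c^*\le R_c(w)$ closes the cycle. The argument for $D_c$ is the same. \qed

\section{Proof of the Finite-Sample Bounds}\label{app:stab}

\subsection{Proof Structure}

We must recover information about tails from the identities of winners. The proof has four parts.
\begin{enumerate}
\item \textbf{Thinning} (Lemma~\ref{lem:thin}). Deleting candidates at random turns winning probabilities into exponential integrals of the curve $A$.
\item \textbf{Convexity} (Section~\ref{sec:tv}). Two opposite thinnings cancel the first-order deviation of $A$ from a line and leave a nonnegative remainder. This gives \eqref{eq:tv}.
\item \textbf{Laplace inversion} (Section~\ref{sec:rel}). Uniform thinning determines the Laplace transform of one candidate's tail on an interval. This gives \eqref{eq:rel}.
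\item \textbf{Examples} (Section~\ref{sec:sharp}). Two explicit families attain the rates.
\end{enumerate}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $c$ and $K$.

We first reduce to the weights $p$. For any probability vector $\pi$ and any $S\in\cS_c$, we have $\sum_{i\in S}|\pi_i/\pi(S)-p_i/p(S)|\le2\|\pi-p\|_1/c$. Also $\|\pi-p\|_1\le D_c(\pi)$. Consequently
\begin{equation}\label{eq:redD}
D_c(p)\le CD_c^*,\qquad D_c(w)\le D_c(p)+C\|w-p\|_1 .
\end{equation}
Similarly, if $|\pi_i'-\pi_i|\le\rho\pi_i$ for all $i$, with $\rho\le1/4$, then every ratio $\pi_i/\pi(S)$ changes by a factor $1+O(\rho)$. So when $R_c^*$ and $\max_i|w_i-p_i|/p_i$ are small enough,
\begin{equation}\label{eq:redR}
R_c(p)\le CR_c^*,\qquad R_c(w)\le CR_c(p)+C\max_i\frac{|w_i-p_i|}{p_i}.
\end{equation}

\subsection{The Thinning Argument}

Set $\lambda_0=\max\{9/10,(1+c)/2\}$ and $\gamma=(1-\lambda_0)/2$. Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1]$ and independent of the utilities. Given $\lambda\in[\lambda_0,1]^n$, define
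\[
S=\{j:U_j\le\lambda_j\},\qquad S_i=S\cup\{i\},\qquad H_i(t)=\E e^{-A_{S_i}(t)} .
\]
For any function $f$ on subsets of $[n]$,
\begin{equation}\label{eq:palm}
\E[\one\{i\in S\}f(S)]=\lambda_i\,\E f(S_i).
\end{equation}

\begin{lemma}[Thinning estimates]\label{lem:thin}
We have $\P(p(S)<c)\le C\eta$. For every event $\cE\subset\{p(S_i)\ge c\}$,
\begin{equation}\label{eq:recip}
\E\frac{\one_{\cE}}{p(S_i)}=\frac1{\langle\lambda,p\rangle}+O\big(\eta+1-\P(\cE)\big).
\end{equation}
For $0\le t\le\frac56\log(1/\eta)$,
\begin{equation}\label{eq:H}
\big|H_i(t)-e^{-\langle\lambda,A(t)\rangle}\big|\le C\eta(1+t)e^{t/10},
\qquad \E e^{-A_S(t)}\le Ce^{-9t/10}.
\end{equation}
\end{lemma}

\begin{proof}
The variable $p(S)$ has mean $m=\langle\lambda,p\rangle\ge\lambda_0>c$ and variance at most $\sum_jp_j^2\le\eta$. Chebyshev's inequality gives the first claim. Likewise, $|\E p(S_i)-m|\le\eta$ and $\E(p(S_i)-m)^2\le2\eta$. Now \eqref{eq:recip} follows by integrating the identity
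\[
\frac1z=\frac1m-\frac{z-m}{m^2}+\frac{(z-m)^2}{zm^2}
\]
over $\cE$, with $z=p(S_i)$.

Jensen's inequality and Hoeffding's lemma for a Bernoulli variable give $e^{-\lambda_jx}\le1-\lambda_j+\lambda_je^{-x}\le e^{-\lambda_jx+x^2/8}$. By \eqref{eq:full}, $\sum_jA_j(t)^2\le\eta te^t$. Taking products, we obtain
\[
e^{-\eta e^t}\le H_i(t)\,e^{\langle\lambda,A(t)\rangle}\le e^{\eta te^t/8},
\]
and the upper bound also holds with $\E e^{-A_S(t)}$ in place of $H_i(t)$. In the stated range $\eta(1+t)e^t$ is bounded, and $\langle\lambda,A(t)\rangle\ge9t/10$. This proves \eqref{eq:H}.
\end{proof}

\subsection{The Total Variation Bound}\label{sec:tv}

The next lemma says that the curve $A(t)$ has nearly the same exponential integrals as the line $tp$.

\begin{lemma}\label{lem:curve}
For every $\lambda\in[\lambda_0,1]^n$,
\[
\Big|\int_0^\infty e^{-\langle\lambda,A(t)\rangle}dt-\frac1{\langle\lambda,p\rangle}\Big|\le C\big(D_c(p)+\eta^{3/4}\big).
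\]
\end{lemma}

\begin{proof}
We compute the mean of $Z=\sum_{i\in S}p_i^S/\lambda_i\in[0,1/\lambda_0]$ in two ways.

\step{Step 1: Using the weights.}
On $\{p(S)\ge c\}$, replacing each $p_i^S$ by $p_i/p(S)$ changes $Z$ by at most $D_c(p)/\lambda_0$. By \eqref{eq:palm} and Lemma~\ref{lem:thin},
\[
\E Z=\sum_ip_i\,\E\frac{\one\{p(S_i)\ge c\}}{p(S_i)}+O(D_c(p)+\eta)=\frac1{\langle\lambda,p\rangle}+O(D_c(p)+\eta).
\]

\step{Step 2: Using arrival times.}
Let $T=\frac56\log(1/\eta)$, so that $e^{-9T/10}=\eta^{3/4}$. By \eqref{eq:race}, \eqref{eq:palm}, \eqref{eq:H} and $\sum_idA_i=dt$,
\[
\E Z=\sum_i\int_0^TH_i\,dA_i+O\big(\E e^{-A_S(T)}\big)
=\int_0^Te^{-\langle\lambda,A(t)\rangle}dt+O\big(\eta^{11/12}(1+T)+\eta^{3/4}\big).
\]
The error is $O(\eta^{3/4})$. So is the integral of $e^{-\langle\lambda,A(t)\rangle}$ over $(T,\infty)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tv}]
Let $t_0=V(b)$, $J=\{i:w_i>p_i\}$ and $B(t)=A_J(t)-t\,p(J)$. The function $B$ is $1$-Lipschitz, and
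\[
h:=B(t_0)=\tfrac12t_0\|w-p\|_1\le K .
\]
Choose
\[
\lambda_i^\pm=1-\gamma\pm\gamma\big(\one\{i\in J\}-p(J)\big)\in[\lambda_0,1].
\]
Then $\langle\lambda^\pm,p\rangle=1-\gamma$ and $\langle\lambda^\pm,A(t)\rangle=(1-\gamma)t\pm\gamma B(t)$. Averaging Lemma~\ref{lem:curve} over the two signs gives
\[
\int_0^\infty\big(\cosh(\gamma B(t))-1\big)e^{-(1-\gamma)t}\,dt\le C\big(D_c(p)+\eta^{3/4}\big).
\]
The integrand is nonnegative, and $B\ge h/2$ on $[t_0,t_0+h/2]\subset[0,2K]$. The integral is therefore at least $\gamma^2e^{-2K}h^3/16$. Hence $\|w-p\|_1\le C(D_c(p)^{1/3}+\eta^{1/4})$. Now apply \eqref{eq:redD} and use $D_c^*\le2$.
\end{proof}

\subsection{The Relative Bound}\label{sec:rel}

Here $p_i$ may be far smaller than $\eta$, so every error term must carry the factor $p_i$. We arrange this by using two nested thinnings.

\begin{lemma}[Transform of one candidate]\label{lem:one}
Suppose that $R_c(p)\le1$, $p_i>0$ and $T:=\frac14\log(1/\eta)\ge4$. Let $\mu$ be the measure $dA_i/p_i$ restricted to $[0,T]$. Then for every number $\lambda\in[1-\gamma,1]$,
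\[
\Big|\int e^{-\lambda t}\mu(dt)-\frac1\lambda\Big|\le C\big(R_c(p)+\eta^{\gamma/8}\big).
\]
\end{lemma}

\begin{proof}
Thin all candidates with the same probability $\lambda$. By \eqref{eq:full}, $\mu$ has mass at most $\eta^{-1/4}$, and $\max_jA_j(T)\le\eta^{3/4}$.

\step{Step 1: A likely event.}
The sets
\[
S^0=\{j:U_j\le\lambda_0\}\cup\{i\},\qquad W=\{j\ne i:\lambda_0<U_j\le\lambda_0+\gamma\}
\]
are disjoint subsets of $S_i$. The variable $A_W(T)$ has mean $\gamma(T-A_i(T))\ge3\gamma T/4$ and variance at most $\eta^{3/4}T$. By Chebyshev's inequality and Lemma~\ref{lem:thin}, the event
\[
\cE=\{p(S^0)\ge c,\ A_W(T)\ge\gamma T/2\}
\]
has probability at least $1-C\eta^{3/4}$.

\step{Step 2: Late wins.}
Fix a realization of $(U_j)$ in $\cE$. If $i$ wins in $S_i$ with $T_i>T$, then $i$ wins in $S^0$, and $T_j>T$ for all $j\in W$. These two events are independent. The first has probability at most $2p_i/c$, since $R_c(p)\le1$. The second has probability $e^{-A_W(T)}\le\eta^{\gamma/8}$. By \eqref{eq:race} and the definition of $R_c(p)$, it follows that on $\cE$,
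\[
\int e^{-A_{S_i}}\,d\mu=\frac1{p(S_i)}+O\big(R_c(p)+\eta^{\gamma/8}\big).
\]

\step{Step 3: Averaging.}
Outside $\cE$ the left side is at most $\eta^{-1/4}$. Taking expectations and using \eqref{eq:recip} gives
\[
\int H_i\,d\mu=\frac1\lambda+O\big(R_c(p)+\eta^{\gamma/8}+\eta^{1/2}\big).
\]
By \eqref{eq:H}, replacing $H_i(t)$ by $e^{-\lambda t}$ costs at most $C\eta^{3/4}(1+T)e^{T/10}\le C\eta^{1/2}$.
\end{proof}

To invert the transform we use two classical results.
\begin{itemize}
\item \textbf{Two-constants theorem} \citep[Section~4.3]{ransford}. Let $g$ be analytic near a closed disc, with $|g|\le M$ on the disc and $|g|\le\epsilon\le M$ on a nondegenerate closed segment in its interior. Then $|g|\le\epsilon^{\omega}M^{1-\omega}$ on the open disc with the segment removed. Here $\omega$ is the harmonic measure of the segment, which is positive and continuous on that domain.
\item \textbf{Esseen's inequality} \citep[Section~XVI.3]{feller}. Let two centered laws have characteristic functions $\varphi$ and $\varphi_0$, and let the second have a density bounded by $1$. For every $L>0$, their CDFs differ by at most $\frac1\pi\int_{-L}^L|\varphi(y)-\varphi_0(y)|\,|y|^{-1}dy+\frac{24}{\pi L}$.
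\end{itemize}
The next lemma is a Tauberian remainder estimate; see \citet{korevaar} for that subject. Applying Esseen's inequality on a window of length $\sqrt{\log(1/\delta)}$ is a device familiar from Sapogov's stability estimate for Cram\'er's theorem.

\begin{lemma}[Laplace inversion]\label{lem:taub}
Let $\mu$ be a positive measure on $[0,\infty)$, with $\hat\mu(\lambda)=\int e^{-\lambda t}\mu(dt)$. Suppose that $0<\delta\le1/2$ and $|\hat\mu(\lambda)-1/\lambda|\le\delta$ on $[1-\gamma,1]$. Then $|\mu([0,t])-t|\le C(\log(1/\delta))^{-1/2}$ for $0\le t\le K$.
\end{lemma}

\begin{proof}
Let $\xi$ have law $e^{-t}\mu(dt)/\hat\mu(1)$, and let $\xi_0$ be standard exponential.

\step{Step 1: Moments.}
The function $g(z)=\E e^{z\xi}-(1-z)^{-1}$ is analytic and bounded by $C$ on $\{\operatorname{Re}z<\gamma\}$. It satisfies $|g|\le C\delta$ on $[0,\gamma/4]$. Apply the two-constants theorem to this segment in the disc $|z|\le3\gamma/4$. On the circle $|z|=r:=\gamma/2$ we get $|g|\le C\delta^\kappa$, where $\kappa>0$ depends only on $\gamma$. Cauchy's estimates then give
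\[
|\E\xi^k-\E\xi_0^k|\le C\delta^\kappa k!\,r^{-k}\qquad(k\ge1).
\]

\step{Step 2: Square roots.}
Multiply $\sqrt\xi$ and $\sqrt{\xi_0}$ by independent uniform signs. The second product has density $|u|e^{-u^2}\le1$. The characteristic functions are $\E\cos(y\sqrt\xi)$ and $\E\cos(y\sqrt{\xi_0})$, and the moment bounds allow us to expand them term by term. Since $k!/(2k)!\le1/k!$, they differ by at most
\[
C\delta^\kappa\sum_{k\ge1}\frac{k!\,(y^2/r)^k}{(2k)!}\le C\delta^\kappa\,\frac{y^2}{r}\,e^{y^2/r}.
\]
Esseen's inequality with $L^2=\frac12\kappa r\log(1/\delta)$ yields
\[
\sup_t|\P(\xi\le t)-\P(\xi_0\le t)|\le C\delta^\kappa e^{L^2/r}+C/L\le C(\log(1/\delta))^{-1/2}.
\]

\step{Step 3: Removing the tilt.}
We have $\mu([0,t])=\hat\mu(1)\,\E[e^\xi\one\{\xi\le t\}]$ and $\E[e^{\xi_0}\one\{\xi_0\le t\}]=t$. The function $u\mapsto e^u\one\{u\le t\}$ has variation at most $2e^K$, and $|\hat\mu(1)-1|\le\delta$. Integration by parts completes the proof.
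\end{proof}

\begin{proof}[Proof of \eqref{eq:rel}]
Take $\delta_0$ small enough that $R_c(p)\le1$, which is possible by \eqref{eq:redR}, and that $\frac14\log(1/\eta)\ge\max\{4,K\}$. If $p_i=0$, then $w_i=0$ by \eqref{eq:full}. Otherwise Lemma~\ref{lem:one} provides the hypothesis of Lemma~\ref{lem:taub}, with $\delta=C(R_c^*+\eta)^{\gamma/8}$. With $t_0=V(b)$ we have $w_i/p_i=\mu([0,t_0])/t_0$. After decreasing $\delta_0$ if necessary, we obtain
\[
\max_i\frac{|w_i-p_i|}{p_i}\le C\Big(\log\frac1{R_c^*+\eta}\Big)^{-1/2}.
\]
Now apply \eqref{eq:redR}.
\end{proof}

\subsection{Optimality of the Rates}\label{sec:sharp}

\paragraph{The cube root.}
Let $0<h<1/4$. Let $B$ vanish outside $[1-h,1+3h]$ and interpolate linearly between the values $0,\,h/2,\,-h/2,\,0$ at the points $1-h,\,1,\,1+2h,\,1+3h$. Then $|B'|\le1/2$ and $\int B=0$. Take two groups of $m$ nonpositive utilities, with CDFs
\[
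F_\pm(-t)=\exp\big(-(t/2\pm B(t))/m\big),\qquad t\ge0 .
\]
Here $V(-t)=t$. At $b=-1$, the tail weights give the first group total weight $(1+h)/2$.

Let a nonempty sub-batch contain fractions $\lambda_1$ and $\lambda_2$ of the two groups. Put $\ell=(\lambda_1+\lambda_2)/2$, $\theta=\lambda_1-\lambda_2$ and $\Psi(u)=\int_0^ue^{-\theta v}dv$. The first group wins with probability
\[
\lambda_1\int_0^\infty\big(\tfrac12+B'\big)e^{-\ell t-\theta B}dt
=\lambda_1\int_0^\infty\big(\tfrac12e^{-\theta B}+\ell\,\Psi(B)\big)e^{-\ell t}dt
=\frac{\lambda_1}{\lambda_1+\lambda_2}+O(h^3).
\]
The last step expands to first order in $B$. It uses $\int B^2=O(h^3)$ and $\int Be^{-\ell t}dt=O(h^3)$, the latter because $\int B=0$. By symmetry within the groups, uniform weights have $D_c\le C_0h^3$ for an absolute constant $C_0$. On the other hand, $D_c(w)\ge\|w-p\|_1\ge h-C_0h^3$, and $\eta\le1/m$. Choose $h=(\epsilon/C_0)^{1/3}$ and $m$ as large as desired.

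\paragraph{The logarithmic rate.}
Let $y$ be a positive integer multiple of $2\pi$, and put $M(t)=\int_0^t(1+\sin(y\sqrt u))\,du$. Then $0\le M'\le2$, and direct integration gives
\[
M(1)=1-\frac2y,\qquad
\hat M(\lambda):=\int_0^\infty e^{-\lambda t}dM(t)=\frac1\lambda+\frac{\sqrt\pi\,y}{2\lambda^{3/2}}\,e^{-y^2/(4\lambda)} .
\]
Take $m$ nonpositive utilities with $F(-t)=e^{-t/m}$, and one more, labelled $0$, with $F_0(-t)=e^{-M(t)/m}$. If $S$ consists of candidate $0$ and $\lambda m$ others, with $\lambda\ge c/2$, then
\[
m\,p_0^S=\int_0^\infty e^{-\lambda t-M(t)/m}\,dM(t)=\hat M(\lambda)+O(1/m).
\]
In every sub-batch, the ordinary candidates share the remaining probability equally. Hence $\eta=O(1/m)$, and for large $m$ every $S\in\cS_c$ contains at least $cm/2$ ordinary candidates. Uniform weights therefore have $R_c\le Cye^{-y^2/4}+O(1/m)$.

If $V(b)=1$, then $b\to-1$ and $mw_0\to M(1)$ as $m\to\infty$. Thus $p_0/w_0\to\hat M(1)/M(1)>1+2/y$, so $R_c(w)\ge2/y$ for large $m$. Choose the smallest permitted $y\ge3\sqrt{\log(1/\epsilon)}$ and then take $m$ large. This completes the proof of Theorem~\ref{thm:stab}. \qed

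\section{Comparison with Earlier Assumptions}\label{app:old}

We prove the three parts of Proposition~\ref{prop:old} in order.

\paragraph{(a) The assumptions of Erol et al.}
By (A1), $V(b_n)\sim\Lambda_n$, so $b_n$ is admissible for large $n$. Fix $t>0$. By (A3), we can choose $x_1<x_2$ in $(l,r)$ with $\bar\nu(x_1)\liminf\Lambda_n>t>\bar\nu(x_2)\limsup\Lambda_n$. Uniformly in $i$ and in $x\in[x_1,x_2]$,
\[
-\log F_i(b_n+a_nx)=\bar F_i(b_n)\,\bar\nu(x)(1+o(1)).
\]
So eventually $x(t)\in b_n+a_n[x_1,x_2]$, and $A_i(t)/t=w_i(1+o(1))$ uniformly. This is (P).

Now let $l=-\infty$ and fix $x_0<r$. The sequence $V(b_n+a_nx_0)$ is eventually bounded. For $T$ above its bound, $T_i>T$ forces $X_i<b_n+a_nx_0$. Then (A4) gives $\P(I_{[n]}=i,\ T_i>T)\le\bar F_i(b_n)\int_{-\infty}^{x_0}\Phi$. Since $\bar F_i(b_n)=O(w_i)$, letting $x_0\to-\infty$ proves (U$_1$).

\paragraph{(b) A counterexample with finite $l$.}
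Let $F(u)=\exp(-1/(1+u))$ for $u>-1$. Call the indices $2,4,8,\dots$ special. Ordinary candidates have law $F$. A special candidate $i$ is drawn from $F$ with probability $e^{-i^2}$, and otherwise is uniform on $[-1/2,-1/4]$. Take $a_n=b_n=n$ and $(l,r)=(-1,\infty)$.

The corresponding range of utilities is $(0,\infty)$. There, every tail is a constant multiple of $\bar F$. Hence (A1)--(A3) hold with $\bar\nu(x)=1/(1+x)$ and $\Lambda_n\to1$. At least $n/2$ candidates are ordinary. With $z=1+x+1/n$, the functions in (A4) are therefore at most
\[
Cz^{-2}e^{-1/(2z)}\le C'\min\{1,(1+x)^{-2}\},
\]
which is integrable. The convergence of normalized maxima and the block homogeneity used by \citet{erol} to select $a_n,b_n$ also hold, since for fixed $m$ only $O(\log n)$ of the first $mn$ candidates are special.

Let $n=2^k$. With probability at least $1/2$, all $k$ special candidates take their uniform branch. Given this, candidate $n$ is the largest of them with probability $1/k$. Independently, all ordinary candidates lie below $-1/2$ with probability at least $e^{-2n}$. Thus $p_n\ge e^{-2n}/(2k)$, whereas $\bar w_n(b_n)\sim e^{-n^2}/n$.

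\paragraph{(c) The assumptions of Davydov and Rotar.}
Here the utilities are positive, and $-\log F_i(x)=c_i\,r(x)(1+\delta_i(x))$ for $x>0$. The function $r$ is positive and continuous, and it decreases from $\infty$ to $0$. The factors $1+\delta_i(x)$ lie in a fixed compact subset of $(0,\infty)$ and tend to $1$, uniformly in $i$, as $x\to\infty$. Finally, $\sum_{i\le n}c_i\to\infty$. It follows that $x(t)\to\infty$ uniformly for bounded $t$. Moreover,
\[
\frac{A_i(t)}t=\frac{c_i(1+\delta_i(x(t)))}{\sum_jc_j(1+\delta_j(x(t)))} .
\]
This gives $w_i=(1+o(1))\,c_i/\sum_jc_j$, condition (P), and $A_i(t)\le Ctw_i$ for all $t$. Hence $\int_T^\infty e^{-t}dA_i\le\int_T^\infty A_i(t)e^{-t}dt\le Cw_i(1+T)e^{-T}$, which gives (U$_1$). \qed

\section{Proof of the Link Theorem}\label{app:link}

Put $Q=-\log(-\log F)$. For large $x$ this function is finite, continuous and nondecreasing, and $Q(x)=-\log\bar F(x)+o(1)\to\infty$. Condition (c) of Theorem~\ref{thm:link} is therefore equivalent to
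\begin{equation}\label{eq:second}
\sup_{0\le h\le1/2}|Q(x+h)-2Q(x)+Q(x-h)|\to0\qquad(x\to\infty).
\end{equation}
Clearly (b) implies (a). In this appendix, constants may depend on $F$.

\subsection{A Correct Link Forces the Tail Condition}

Assume (a). For large $x$ and $0\le u\le u+h\le1$, form a pool with
\[
n_0=\lceil e^{Q(x)}\rceil\ \text{candidates of score }u,\qquad
n_1=\lceil e^{Q(x-h)}/10\rceil\ \text{candidates of score }u+h .
\]
Let $n=\lceil0.6\,n_0\rceil$, which depends only on $x$. All limits below are as $x\to\infty$, uniformly in $u$ and $h$.

At $b=x+u$, the contributions of the two groups to $V(b)$ tend to $1$ and $1/10$. By symmetry within groups, $\eta\le1/\min\{n_0,n_1\}\to0$. The first group wins whenever it exceeds $b$ and the second does not. This event has limiting probability $(1-e^{-1})e^{-1/10}>1/2$. So for large $x$, every $S\in\cS_{0.9}$ omits at most $0.2\,n_0$ members of the first group. Since $n_1\le n_0/10+1$, we get $n\le|S|\le2n$.

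Thus (a) gives $D_{0.9}(\pi)\to0$ for the weights $\pi_i\propto\phi_n(s_i)$. By \eqref{eq:tv}, $D_{0.9}(w(b))\to0$ as well, and hence $\|\pi-w(b)\|_1\to0$. Comparing the total weights of the two groups gives $n_1\phi_n(u+h)/(n_0\phi_n(u))\to1/10$. Equivalently,
\[
\log\phi_n(u+h)-\log\phi_n(u)=Q(x)-Q(x-h)+o(1).
\]
For $h\le1/2$, apply this to the score pairs $(0,h)$, $(h,2h)$ and $(0,2h)$. The first two left sides add up to the third. Hence $Q(x)-2Q(x-h)+Q(x-2h)\to0$ uniformly in $h$, which is \eqref{eq:second}.

\subsection{The Tail Condition Gives Softmax}

Assume \eqref{eq:second}, and let $\beta(x)=Q(x)-Q(x-1)\ge0$.

\step{Step 1: Local linearity.}
We use the classical chord argument for second differences. On $[x-1,x]$, let $d$ be $Q$ minus its chord. Let $y$ maximize $|d|$, and let $h\le1/2$ be the distance from $y$ to the nearer endpoint. One of $d(y\pm h)$ vanishes, so \eqref{eq:second} gives $2|d(y)|\le|d(y)|+o(1)$. Therefore
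\begin{equation}\label{eq:lin}
Q(x-s)=Q(x)-s\beta(x)+o(1)\qquad\text{uniformly for }s\in[0,1].
\end{equation}
Comparing the chords of two unit intervals that overlap in length at least $1/2$ shows that $\beta(x')-\beta(x)\to0$ uniformly for $|x'-x|\le1/2$. The same then holds for $|x'-x|\le1$.

\step{Step 2: Slow variation of the slope.}
We claim that for each $\epsilon\in(0,1]$ there is $x_\epsilon$ such that
\begin{equation}\label{eq:slope}
|\beta(y)-\beta(x)|\le2\epsilon+\epsilon\,\big(Q(y-1)-Q(x)\big)_+\qquad(y\ge x\ge x_\epsilon).
\end{equation}
Choose $x_\epsilon$ so that $\beta$ oscillates by at most $\epsilon^2/2$ on every unit interval in $[x_\epsilon,\infty)$. Put $\tilde\beta=\max\{\beta,\epsilon\}$. For $z\ge x_\epsilon+1$, the difference $\tilde\beta(z)-\tilde\beta(z-1)$ vanishes unless $\beta(z)\ge\epsilon/2$. So in all cases
\[
|\tilde\beta(z)-\tilde\beta(z-1)|\le\epsilon\beta(z).
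\]
Sum this over $z=x+1,\dots,x+k$, where $k=\max\{0,\lfloor y-x-1\rfloor\}$. The right sides telescope to at most $\epsilon(Q(y-1)-Q(x))_+$. The remaining distance from $x+k$ to $y$ is less than $2$ and contributes at most $\epsilon^2$. Finally, $0\le\tilde\beta-\beta\le\epsilon$. This proves \eqref{eq:slope}.

\step{Step 3: Condition (P).}
Take any sequence of sizes $N\in[n,2n]$ and of score vectors. It suffices to prove (b) along this sequence. We have
\begin{equation}\label{eq:V}
Ne^{-Q(x)}\le V(x)\le Ne^{-Q(x-1)} .
\end{equation}
Hence $x(t)\to\infty$ for each fixed $t$, and \eqref{eq:slope} gives
\begin{equation}\label{eq:slopeV}
|\beta(y)-\beta(x)|\le2\epsilon+\epsilon\,\big|\log\big(V(x)/V(y)\big)\big|\qquad(x,y\ge x_\epsilon).
\end{equation}
Let $\sigma_i(\beta)=e^{\beta s_i}/\sum_je^{\beta s_j}$. Then $|\partial_\beta\log\sigma_i|\le1$. By \eqref{eq:lin},
\begin{equation}\label{eq:soft}
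w_i(x)=\sigma_i(\beta(x))(1+o(1))\qquad(x\to\infty),
\end{equation}
uniformly in $N$, $s$ and $i$. Set $b=x(1)$. By \eqref{eq:slopeV}, $\beta(x(t))-\beta(b)\to0$ for each $t>0$. So (P) holds.

\step{Step 4: Condition (U$_1$).}
Fix $x_*$ so large that \eqref{eq:slope} holds beyond it with $\epsilon=1$, and \eqref{eq:soft} holds beyond it within a factor of $2$. Let $t_*=V(x_*)\ge Ne^{-Q(x_*)}$. For $1\le t\le t_*$, \eqref{eq:slopeV} and \eqref{eq:soft} give $A_i(t)=t\,w_i(x(t))\le Ct^2w_i(b)$. For $T\ge1$, splitting $[T,t_*]$ at the integers gives
\[
\P(I_{[N]}=i,\ T_i>T)\le Cw_i(b)\sum_{k\ge\lfloor T\rfloor}(k+1)^2e^{-k}+e^{-t_*}.
\]
By \eqref{eq:V}, $Q(b-1)\le\log N$. By \eqref{eq:slope} with $x=x_*$ and $y=b$, $\beta(b)\le C+\log N$. Thus
\[
w_i(b)\ge e^{-Q(b)}=e^{-Q(b-1)-\beta(b)}\ge1/(CN^2).
\]
Since $e^{-t_*}$ is exponentially small in $N$, (U$_1$) follows. Theorem~\ref{thm:main}(a) and \eqref{eq:soft} now give $p_i=\sigma_i(\beta(b))(1+o(1))$ uniformly in $i$.

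\step{Step 5: One temperature for all batches.}
We have $Q(y_n)=\log n$, and \eqref{eq:V} gives $Q(b-1)\le\log N\le Q(b)$. Apply \eqref{eq:slope} to $b$ and $y_n$. In either order, the positive part is at most $\log2$. So $\beta(b)-\beta(y_n)\to0$. Finally, $\beta(y_n)=\log(\bar F(y_n-1)/\bar F(y_n))+o(1)$, which proves (b). \qed

\begin{remark}[Gaussian noise]\label{rem:gauss}
For standard Gaussian $F$, Mills' ratio gives $\bar F(x-s)/\bar F(x)=e^{sx-s^2/2}(1+o(1))$ uniformly for $s\in[0,1]$, and $Q'(x)\sim x$. Hence \eqref{eq:slopeV} and \eqref{eq:soft} hold if we replace $\beta(x)$ by $x$ and take $\sigma_i(\beta)\propto e^{\beta s_i-s_i^2/2}$. Also $Q(b)\le2Q(b-1)\le2\log N$ for large $N$. Steps 3 and 4 then apply and give, uniformly,
\[
p_i=(1+o(1))\,\frac{e^{bs_i-s_i^2/2}}{\sum_je^{bs_j-s_j^2/2}},\qquad V(b)=1 .
\]
The inverse temperature $b$ depends on the scores in the batch. By Theorem~\ref{thm:link}, no link that ignores this dependence is uniformly correct.
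\end{remark}

\end{document}
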